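# The Price of Batching in Active Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable active logistic regression when labels must be requested in $r$ batches. Let $d$ be the dimension and $R$ the product of the norm bounds on the data and the parameter. We show that the largest possible ratio between the optimal $r$-round label complexity and the optimal sequential label complexity is
$$\exp\Big(\Theta\Big(\frac dr\log\Big(1+\frac{R\sqrt r}{d}\Big)\Big)\Big),$$
up to factors polynomial in $d$ and $\log R$, for all $d\ge2$, $R\ge1$ and $r\ge1$. In high dimension the ratio is $e^{\Theta(R/\sqrt r)}$. Up to logarithmic factors, $\min\{d,R^2\}$ rounds are therefore necessary and sufficient for a polynomially competitive algorithm. The upper bound is an efficient simulation of an arbitrary sequential learner, with no loss in accuracy and with overhead independent of its number of queries. The lower bound also shows that, for every $r$, one additional round can reduce the label complexity from $\Omega(1/\varepsilon^2)$ to $O(r\log^3(1/\varepsilon))$.

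## 1 INTRODUCTION

An active learner saves labels by letting earlier answers determine later queries. Labels from annotators or laboratory experiments, however, are usually ordered in a few large batches. Zhou, Price and Nguyen (2025) gave an algorithm for logistic regression whose label complexity is polynomially related to the optimum on every instance. Their algorithm is sequential, and they remark that non-adaptive sampling is unlikely to achieve such a guarantee. In this paper we determine how much adaptivity the guarantee requires.

### 1.1 Problem Definition and Motivation

We use the model of Zhou et al. (2025). An instance consists of a finite pool $X\subseteq\mathbb R^d$, a distribution $\mathcal D_X$ on $X$, a parameter space $\Theta$ and an accuracy $\varepsilon$. Write $h_\theta(x)=\sigma(\theta^\top x)$, where $\sigma(a)=1/(1+e^{-a})$. A query at $x\in X$ returns an independent label with mean $h^*(x)=h_{\theta^*}(x)$, where $\theta^*\in\Theta$ is unknown. Points may be queried repeatedly. The learner returns some $h_\theta$ with $\theta\in\Theta$, and its error is $\|h_\theta-h^*\|$ in $L^2(\mathcal D_X)$.

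**Definition 1.1 (Label Complexity with $r$ Rounds).** In each round, a learner submits a multiset of queries that depends only on its randomness and on labels from earlier rounds. Let $m_r^*(\varepsilon,\delta)$ be the smallest total query budget with which an $r$-round learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, for every $\theta^*\in\Theta$. Let $m^*(\varepsilon,\delta)$ be the same quantity with unlimited rounds.

**Assumption 1.2 (Boundedness).** Every $x\in X$ has $\|x\|_2\le1$. The set $\Theta$ is compact and convex, has nonempty interior, and lies in the ball of radius $R\ge1$ about the origin.

This is the assumption of Zhou et al. after rescaling, with $R=R_1R_2$. Our upper bounds do not use convexity.

**Definition 1.3 (Price of Batching).** Let
$$G_r(d,R)=\sup\frac{m_r^*(\varepsilon,0.3)}{\max\{1,m^*(\varepsilon,0.01)\}},$$
where the supremum is over all instances satisfying Assumption 1.2.

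Adaptivity matters because the Fisher information of a label scales as $e^{-|\theta^{*\top}x|}$, so the useful points depend on $\theta^*$.

**Example 1.4 (Zhou et al., 2025, Appendix B).** Let $\mathcal D_X$ be uniform on $\{1,\dots,n\}$, and let $h_{a,t}(i)=\sigma(a(i-t))$ with $a\in[1,2]$ and $t\in[0,n]$. Here $d=2$ and $R=2(n^2+1)$. For every fixed $c>0$, binary search gives $m^*(c/\sqrt n,0.01)=O(\log n\log\log n)$.

With $r$ rounds, this search costs $\Omega(n^{1/r})$ labels. We will see that the price can be much larger in higher dimension.

### 1.2 Our Results

Throughout, $c$ and $C$ denote positive universal constants, and
$$\Phi=\Phi_r=\frac dr\log\Big(1+\frac{R\sqrt r}{d}\Big),\qquad L=2d\log(eR).$$

1\. We determine the price of batching for all values of the parameters.

**Theorem 1.5.** For all $d\ge2$, $R\ge1$ and $r\ge1$,
$$L^{-C}e^{c\Phi}\le G_r(d,R)\le L^{C}e^{C\Phi}.$$

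Up to powers of $L$, the price is $e^{\Theta(R/\sqrt r)}$ when $R\sqrt r\le d$, and $R^{\Theta(d/r)}$ when $R\ge d^2$.

2\. The upper bound applies to any sequential algorithm, whether its goal is regression, classification or testing.

**Theorem 1.6.** Let $A$ be an algorithm that makes at most $m$ adaptive queries, and let $0<\eta<1$. There is an $r$-round algorithm using at most
$$M=C\,(dr/\eta)^4\,e^{C\Phi}\,m$$
labels whose output is within total variation distance $\eta$ of the output of $A$, for every $\|\theta^*\|_2\le R$. It uses at most $r$ runs of $A$ and $\mathrm{poly}(|X|,M,\log R)$ further arithmetic operations.

3\. The lower bound holds against computationally unbounded learners, even if they may lose a constant factor in accuracy and a polynomial in $m^*$.

**Theorem 1.7.** If $d\ge2$ and $\Phi\ge C\log L$, there is an instance satisfying Assumption 1.2 with
$$\log(1/\varepsilon)=O(L),\qquad m^*(\varepsilon,0.01)=O(L\log L),\qquad m_r^*(100\varepsilon,0.3)\ge e^{c\Phi}.$$

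4\. We obtain the round complexity of competitive learning up to a constant factor, and we show that every round can matter.

**Corollary 1.8.** For $K\ge L^{C}$, the least $r$ with $G_r(d,R)\le K$ is
$$\Theta\Big(1+\frac d{\log K}\log\Big(1+\frac{R^2}{d\log K}\Big)\Big).$$

For $K=L^C$, this is $\Theta(1+R^2/\log^2d)$ when $R^2\le d$, and $\Theta(d)$ when $d\le R\le d^{O(1)}$.

**Corollary 1.9.** For every $r$ and every power of two $N\ge Cr$, there is an instance with $\varepsilon=10^{-3}/\sqrt N$, $d=O(r\log N)$ and $R=O(\sqrt r\log N)$ such that
$$m_{r+1}^*(\varepsilon,0.01)=O(r\log^3(1/\varepsilon)),\qquad m_r^*(100\varepsilon,0.3)=\Omega(1/\varepsilon^2).$$

Section 9 shows that $\min\{d,R^2\}/\mathrm{polylog}(d)$ rounds are needed even when $\Theta$ is a Euclidean ball centered at the origin.

## 2 RELATED WORK

To our knowledge, no matching bounds on rounds and labels were previously known for active logistic regression. Earlier work falls into three groups: (i) competitive sequential learning, (ii) limited adaptivity for noiseless tests, and (iii) designs for logistic models.

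Dasgupta (2004) showed that greedy splitting is competitive for finite noiseless classes. Gonen et al. (2013) treated halfspaces, and Price and Zhou (2023) treated agnostic classification. The closest work is Zhou et al. (2025), who achieve error $17\varepsilon$ with $\tilde O(d^2m^{32})$ labels, where $m=m^*(\varepsilon/2,0.01)$. Their algorithm uses about as many rounds as labels. Theorem 1.6 reduces its number of rounds to $\tilde O(\min\{d,R^2\})$, at a cost of $\mathrm{poly}(L)$ in labels.

Agarwal et al. (2019) and Ghuge et al. (2021) study rounds in stochastic submodular cover. For $s$ scenarios and noiseless tests, Ghuge et al. obtain overhead roughly $s^{1/r}$. Even ignoring noise, the usual discretization of a logistic model would lead to $(Rm)^{O(d/r)}$. Our overhead does not depend on $m$, and its exponent stays bounded as $d$ grows.

Non-adaptive sampling bounds for logistic and single-index models (Mai et al., 2021; Gajjar et al., 2024) do not compare with the optimum of the instance. Chaudhuri et al. (2015) show that two rounds are nearly optimal once the budget is large enough. Zhao and Jun (2026) give instance-dependent bounds for preference learning. In logistic bandits, bounds involve a curvature parameter that can be of order $e^R$ (Faury et al., 2020), and it persists in lower-order terms of batched algorithms (Sawarni et al., 2024). Theorem 1.5 gives the rate at which additional rounds remove this exponential factor from the label complexity.

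Several of our tools come from other work. Guessing a sequential computation and checking it in parallel appears in Leviathan et al. (2023) and Anari et al. (2024). Splitting pairs of hypotheses is due to Dasgupta (2005) and Golovin et al. (2010). Barycentric spanners are from Awerbuch and Kleinberg (2008). Our Gaussian mass estimate follows Langford and Shawe-Taylor (2002) and Kakade and Ng (2004). The lower bound uses pointer chasing (Nisan and Wigderson, 1993), which Canonne and Gur (2017) combined with codes to prove a round hierarchy in property testing.

## 3 ALGORITHM: FIRST ATTEMPT

All omitted proofs are in the appendices. Suppose first that labels are noiseless and the class $H$ is finite. We can run $A$ without making any queries by answering each one with the majority vote of the remaining hypotheses. We then submit all of these queries in one batch. If every guess is correct, we are done. Otherwise we keep the run up to the first wrong guess, which eliminates at least half of the hypotheses. This takes at most $1+\log_2|H|$ rounds.

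### 3.1 Analysis Attempt

Three challenges prevent this argument from proving Theorem 1.6.

1. A noisy label cannot be guessed, even if $\theta^*$ is known. The number of wrong guesses can be linear in $m$.
2. A wrong majority vote eliminates only half of the mass. With few rounds, each wrong guess must eliminate almost all of it.
3. The behavior of $A$ depends on fine digits of $\theta^*$. Counting hypotheses at that resolution gives $\log|H|\approx d\log(Rm)$, which is too large.

## 4 ALGORITHM: REFINEMENT

Fix a margin $\Delta\ge1$, to be chosen in Section 4.3, and set
$$B_0=\log\frac{4m}{\eta},\qquad B=B_0+13\Delta,\qquad \beta=\frac{\eta\,e^{-7\Delta}}{4d\sqrt m}.$$
Let $f_\theta(x)$ be the logit $\theta^\top x$ clipped to $[-B,B]$. Write $f^*=f_{\theta^*}$ and $z(x)=\theta^{*\top}x$.

### 4.1 Interpolation

To address Challenge 1, we generate the noisy labels ourselves and guess only those that appear deterministic. The point is that a rough forecast of the logits identifies at most $d$ points from which all the noisy labels can be reproduced.

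To *measure* $x$, we query it $n=\lceil96\beta^{-2}\log(8J/\eta)\rceil$ times, where $J$ bounds the total number of measurements. Let $\hat z(x)\in[-\infty,\infty]$ be the logit of the empirical mean, and let $\hat f(x)$ be its value clipped to $[-B,B]$. The measurement is *accurate* if $|\hat f(x)-f^*(x)|\le1$ and, whenever $|z(x)|\le B$,
$$|\hat z(x)-z(x)|\le\beta e^{|z(x)|/2}.$$

**Lemma 4.1.** With probability at least $1-\eta/4$, all measurements are accurate.

A *forecast* is a function $g:X\to[-B,B]$. Call $x$ *live* if $|g(x)|\le B_0+5\Delta$. Otherwise call it *saturated*, with predicted label $\mathbf 1\{g(x)>0\}$.

A *spanner* of a set $X'$ of live points consists of linearly independent $x_1,\dots,x_k\in X'$ with the following property. For every $x\in X'$, the vector $e^{-|g(x)|/2}x$ is a linear combination of the vectors $e^{-|g(x_i)|/2}x_i$ with coefficients in $[-2,2]$. A basis of maximum weighted volume has this property by Cramer's rule, and a spanner can be found in polynomial time (Awerbuch and Kleinberg, 2008).

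**Lemma 4.2 (Interpolation).** Suppose that a spanner of $X'$ is measured accurately and that $|f^*(x_i)-g(x_i)|\le7\Delta$ for all $i$. Let $\hat\theta$ solve $\hat\theta^\top x_i=\hat z(x_i)$. Then every $x\in X'$ satisfies $|f_{\hat\theta}(x)-f^*(x)|\le1$. If also $|f^*(x)-g(x)|\le7\Delta$, then
$$D_{\rm KL}\big(h^*(x)\,\|\,h_{\hat\theta}(x)\big)\le\frac{\eta^2}{2m}.\tag{1}$$

### 4.2 Splitting

To address Challenge 2, we spend one round preparing a forecast that is nearly unanimous at every point of the pool. Say that $x$ *separates* $\theta$ and $\theta'$ if $|f_\theta(x)-f_{\theta'}(x)|>4\Delta$.

Given a distribution $\lambda$ on $\mathbb R^d$ and $N>1$, build a set $S\subseteq X$ greedily. Add a point whenever the pairs that it newly separates have $(\lambda\times\lambda)$-mass at least $1/(2N^2)$. This stops with $|S|\le2N^2$.

**Lemma 4.3 (Splitting).** Suppose that $\lambda(W)>1/N$ and that no point of $S$ separates two elements of $W$. Let $g(x)$ be a median of $f_\theta(x)$ under $\lambda(\cdot\mid W)$. Then for every $x\in X$,
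$$\lambda\{\theta\in W:|f_\theta(x)-g(x)|>4\Delta\}\le1/N.$$

### 4.3 Margins

To address Challenge 3, we discard only parameters that are wrong by a wide margin. Given an estimate $v$ of $f^*(x)$, we impose the constraint
$$|f_\theta(x)-v|\le2\Delta.\tag{2}$$
This is an intersection of at most two halfspaces. A constraint at $x$ is *safe* if it holds whenever $|(\theta-\theta^*)^\top x|\le\Delta$. In particular, (2) is safe if $|v-f^*(x)|\le1$.

A wider margin preserves more mass near $\theta^*$, but it costs a factor $e^{O(\Delta)}$ in each measurement. Balancing these effects produces $\Phi$. For $r\ge3$, set
$$T=\lfloor r/3\rfloor,\quad N=9e^{10\Phi},\quad \Delta=1+\sqrt{2\Phi\log(12TN^2)},\quad J=T(2N^2+d).$$
Let $\mu$ be the Gaussian distribution $\mathcal N(0,(\Phi+R^2/d)I)$.

**Lemma 4.4 (Surviving Mass).** If $V$ is an intersection of at most $3TN^2$ safe constraints, then $\mu(V)>(2/N)^T$.

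> **Algorithm 1: Batched Simulation of $A$**
>
> Draw the random seed of $A$. Start with $V=\mathbb R^d$ and no committed answers. In each of $T$ phases, fix $\lambda=\mu(\cdot\mid V)$ and perform the following rounds. To impose a constraint means to intersect $V$ with it.
>
> **Round 1.** Measure the set $S$ of Section 4.2, and impose (2) with $v=\hat f(x)$ for every $x\in S$. If now $\lambda(V)\le1/N$, end the phase. Otherwise let $g$ be the median forecast under $\lambda(\cdot\mid V)$.
>
> **Round 2.** Measure a spanner of the live points.
> - If some spanner point has $|\hat f(x)-g(x)|>6\Delta$, impose (2) at one such point with $v=\hat f(x)$ and end the phase.
> - Otherwise compute $\hat\theta$. If some live point has $|f_{\hat\theta}(x)-g(x)|>6\Delta$, impose (2) at one such point with $v=f_{\hat\theta}(x)$ and end the phase.
>
> **Round 3.** Continue $A$ from its committed answers until it halts. Answer live queries with fresh draws from $h_{\hat\theta}$, and saturated queries with their predicted labels. Submit all the saturated queries to the oracle.
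> - If every prediction is correct, commit the run and return its output.
> - Otherwise commit the run through the first wrong prediction, at a point $x$, using the real label there. Discard everything after it. Impose $\operatorname{sign}(g(x))\,\theta^\top x\le B_0+\Delta$.
>
> Abort with an arbitrary output if $\mu(V)=0$ or if the phases run out.

## 5 ANALYSIS OF ALGORITHM 1

Call a label *rare* if its probability under $h^*$ is less than $e^{-B_0}$.

**Lemma 5.1 (Phase Guarantee).** Suppose that all measurements in a phase are accurate.

1. If the phase reaches Round 3, then (1) holds at every live point.
2. If the phase does not return, it ends with $\lambda(V)\le1/N$.
3. Unless a rare real label is committed, all constraints imposed in the phase are safe.

The last two parts and Lemma 4.4 bound the number of phases. The first part shows that the committed run has almost the correct distribution. This gives the label bound of Theorem 1.6 for $r\ge3$.

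With fewer rounds, we partition the pool into small cells, so that a constant forecast suffices on each cell.

**Lemma 5.2 (One Round).** Theorem 1.6 holds for $r=1$ and $r=2$.

## 6 LOWER BOUND

We hide a bit behind a sequence of digits, arranged so that each round reveals at most one more digit.

**Lemma 6.1 (One Digit per Round).** Let $\omega=(\omega_1,\omega_2,\dots)$ be a random finite sequence of length at least $r$, and let $s$ be an independent uniform bit. Let $h_{\omega,s}$ be hypotheses in the class with $\|h_{\omega,0}-h_{\omega,1}\|>200\varepsilon$. Suppose that for every $i\le r$ and $x\in X$ there is a function $\phi_{i,x}$ with values in $[0,1]$ such that
$$\mathbb E\Big[\,|h_{\omega,s}(x)-\phi_{i,x}(\omega_{\le i})|\ \Big|\ \omega_{<i}\Big]\le\frac2N.\tag{3}$$
Then $m_r^*(100\varepsilon,0.3)\ge N/10$.

### 6.1 The Instance

The parameter stores a chain of symbols, each of which can be read only by a query that names the preceding symbol. Convexity is the main difficulty. A mixture of two chains may be unreadable, yet the sequential learner must succeed on all of $\Theta$. We encode the chain with an error-correcting code, so that every unreadable mixture gives a hypothesis close to zero.

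Fix integers $b,\ell\ge1$ and $Q\ge2$. Let $\Sigma\subseteq\{0,\dots,Q-1\}^b$ have pairwise squared distances at least $b/4$, and let its size $q$ be a power of two. Set
$$\gamma=\frac1{4000},\quad k=\frac{2\ell}{\gamma^2},\quad u=10bQ,\quad w=Q\sqrt b,\quad \varepsilon=\frac{4\gamma}{\sqrt q}.$$
Since $q\le e^{bQ}$, we have $e^{1-u}\le\gamma/q$.

Assume $q\ge\ell+k$. Identify $\Sigma$ with $\mathbb F_q$, and take a Reed–Solomon code of length $\ell+k$ and dimension $\ell$. Any $\ell$ symbols of a codeword can be prescribed freely, and they determine it. For a codeword $y$ and a bit $s$, define
$$\theta_{y,s}=\Big(\big(y_t,\ \|y_t\|_2^2/w\big)_{t\le\ell+k},\ w,\ s\Big).$$
Let $\Theta$ be the convex hull of these vectors. Each $\theta\in\Theta$ equals $\mathbb E\,\theta_{Y,s}$ for a random codeword $Y$ and some $s\in[0,1]$.

For $a\in\Sigma$, define the *gate*
$$\Gamma_{t,a}(\theta)=-4000Q^3\,\mathbb E\|Y_t-a\|_2^2,$$
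and put $\Gamma_{0,a}=0$. Expanding the square shows that each gate is linear in $\theta$. For $t\ge1$,
$$-400uQ^4\Pr[Y_t\ne a]\le\Gamma_{t,a}(\theta)\le-100uQ^2\Pr[Y_t\ne a].\tag{4}$$

The pool has two kinds of points, which we specify by their logits.

- **Targets** have logit $\Gamma_{t,a}(\theta)+s$, for $\ell<t\le\ell+k$ and $a\in\Sigma$.
- **Probes** have logit $\Gamma_{t-1,a}(\theta)+\mathbb EY_{t,j}+o$, for $1\le t\le\ell$, $a\in\Sigma$, $0\le j\le b$ and integers $|o|\le20uQ^2$. Here $Y_{t,0}=0$.

Let $\mathcal D_X$ be uniform on the $kq$ targets. Parameters have norm $O(w\sqrt\ell)$, and points have norm $O(Q^3w)$. Thus there is a universal integer $C_1$ such that, after rescaling,
$$\ell+k\le C_1\ell,\qquad\text{dimension}\le C_1b\ell,\qquad\text{norm bound}<C_1Q^5b\sqrt\ell.\tag{5}$$

### 6.2 Analysis of the Instance

Call the target $(t,a)$ *open* at $\theta$ if $\Gamma_{t,a}(\theta)\ge-u$.

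**Lemma 6.2.** If at least $2\ell$ targets are open, then some codeword $y$ has $\Pr[Y\ne y]\le1/(25Q^2)$, and every open target has the form $(t,y_t)$.

In this case the sequential learner can follow the chain. In the other case, it can ignore the open targets.

**Lemma 6.3.** A sequential learner achieves error at most $0.9\varepsilon$ with probability at least $0.995$ using $O(D\log D)$ labels, where $D=2\ell b\log(ebQ)$. If $Q=2$, the same guarantee is possible with $\ell+1$ rounds and $O(\ell b^2\log(2\ell b))$ labels.

**Lemma 6.4.** Suppose that $q=N^p$ for integers $N,p$ with $r\le\ell p$. Suppose also that either $p=1$, or $b=1$ and $\Sigma=\{0,\dots,q-1\}$. Then $m_r^*(100\varepsilon,0.3)\ge N/10$.

To obtain nonempty interior, embed the instance in $\mathbb R^d$ and replace $\Theta$ by a sufficiently small closed neighborhood. By continuity, Lemma 6.3 still gives error $\varepsilon$ with probability $0.99$. Lemma 6.4 is unaffected.

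## 7 FINAL LABEL COMPLEXITY BOUND

When $r$ is smaller than $d$, we take a chain of length $r$ and give each symbol about $d/r$ coordinates. Each query involves at most two symbols, so the length of the chain costs only a factor $\sqrt r$ in (5). This gives $\log N=\Omega(\Phi)$, the same quantity that arose from the margin in Section 4.3. Appendix B.5 chooses the parameters in all regimes, and Appendix C derives Theorem 1.5 and its corollaries.

### 7.1 Discussion

**Constants and Polynomial Factors.** We do not determine the constant in the exponent of Theorem 1.5. Nor do we determine the tradeoff for overheads smaller than a fixed power of $L$.

**Pointwise Guarantees.** Theorem 1.6 preserves the behavior of $A$ at each $\theta^*$ separately. If $A$ is more accurate on easy parameters, so is its batched version.

**The Parameter Space.** The hard sets in Theorem 1.7 are not centered balls. For the ball, Section 9 determines the number of rounds up to logarithmic factors. The full minimax tradeoff in that special case remains open.

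## 8 RUNNING TIME

The only step of Algorithm 1 that is not evidently efficient is computing with $\lambda$. We replace $\lambda$ by the empirical distribution of $\mathrm{poly}(d,N,\log(T/\eta))$ independent samples.

A phase intersects $V$ with $O(N^2)$ halfspaces, and such intersections have VC dimension $O(dN^2\log N)$. By uniform convergence, with high probability their empirical and true masses differ by at most $1/N$. Lemma 4.3 applies to the empirical distribution, so Lemma 5.1 holds with $2/N$ in place of $1/N$. Lemma 4.4 already allows this loss.

While all constraints are safe, $V$ is a polytope containing the unit ball about $\theta^*$. Convex programming finds a unit ball in $V$ with center of norm at most $R$, up to arbitrarily small error. A Gaussian restricted to $V$ is log-concave, so it can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2007). We abort if this time bound is exceeded. Running with $\eta/2$ leaves room for the sampling errors.

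## 9 EXTENSIONS

On a ball, the parameter need not resemble a codeword. We instead give the sequential learner a way to read the hidden bit directly as soon as the chain breaks.

**Theorem 9.1.** For all integers $b,r\ge1$, there is an instance in which $\Theta$ is a Euclidean ball centered at the origin, $d=rb+2$, $R=O(b^4\sqrt r)$ and $\varepsilon=10^{-3}2^{-b}$, such that
$$m^*(\varepsilon,0.01)\le\mathrm{poly}(d),\qquad m_r^*(100\varepsilon,0.3)\ge2^b/10.$$

Unused coordinates can be added freely. Taking $b=\lceil\log^2d\rceil$ shows that a label bound of $\mathrm{poly}(d,m^*,\log(R/\varepsilon))$ requires $\min\{d,R^2\}/\mathrm{polylog}(d)$ rounds on the ball.

## 10 CONCLUSION

We determined the price of batching in active logistic regression, up to constants in the exponent and factors polynomial in $d$ and $\log R$. However many queries a sequential learner makes, $\tilde O(\min\{d,R^2\})$ rounds suffice to reproduce it with polynomial overhead. Polynomially competitive learning requires that many rounds, up to logarithmic factors.

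## A PROOFS FOR THE ALGORITHM ANALYSIS

### A.1 Proof of Lemma 4.1

Consider one measurement, and write $z=z(x)$. First suppose $|z|\le B$. By symmetry assume $z\le0$, so that $p=\sigma(z)\in[e^{-|z|}/2,1/2]$. Put $\alpha=\beta e^{|z|/2}$, which is at most $\beta e^{B/2}\le1$.

The multiplicative Chernoff bound gives
$$\Pr\big[|\hat p-p|>\alpha p/4\big]\le2e^{-np\alpha^2/48}\le2e^{-n\beta^2/96}\le\frac{\eta}{4J}.$$
Outside this event, both $\log p$ and $\log(1-p)$ are estimated to within $\alpha/3$. Hence $|\hat z-z|\le\alpha$, and the measurement is accurate.

If $z>B$, then $\hat z$ stochastically dominates the estimate at logit $B$. It is therefore at least $B-1$, except with the same failure probability. The case $z<-B$ is symmetric. A union bound finishes the proof. ∎

### A.2 Proof of Lemma 4.2

Each spanner point has $|f^*(x_i)|\le B_0+12\Delta<B$, so its logit is not clipped. Accuracy gives
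$$e^{-|g(x_i)|/2}\,|(\hat\theta-\theta^*)^\top x_i|\le\beta e^{7\Delta/2}.$$
By the spanner property, every $x\in X'$ satisfies
$$|(\hat\theta-\theta^*)^\top x|\le2d\beta e^{|g(x)|/2+7\Delta/2}\le2d\beta e^{B_0/2+6\Delta}=\sqrt\eta\,e^{-\Delta}\le1.\tag{6}$$
This proves the first claim.

For $|z'-z|\le1$, Taylor's theorem and $\sigma'(a)\le e^{-|a|}$ give
$$D_{\rm KL}(\sigma(z)\|\sigma(z'))\le\tfrac12e^{1-|z|}(z-z')^2.$$
Under the additional hypothesis, $|z(x)|\ge|g(x)|-7\Delta$. The first inequality in (6) then bounds the divergence by $2e\,d^2\beta^2e^{14\Delta}=e\eta^2/(8m)\le\eta^2/(2m)$. ∎

### A.3 Proof of Lemma 4.3

Let $E$ be the set in the conclusion. By the definition of a median, $x$ separates each $\theta\in E$ from a subset of $W$ of mass at least $\lambda(W)/2$. None of these pairs is separated by $S$. The stopping rule for $S$ gives $\lambda(E)\lambda(W)/2<1/(2N^2)$, and therefore $\lambda(E)<1/N$. ∎

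### A.4 Proof of Lemma 4.4

Let $\nu=\mathcal N(\theta^*,\Phi I)$. Since $\|x\|_2\le1$, a safe constraint excludes $\nu$-mass at most $2e^{-\Delta^2/(2\Phi)}\le1/(6TN^2)$. Thus $\nu(V)\ge1/2$.

The formula for the divergence between Gaussians gives
$$D_{\rm KL}(\nu\|\mu)\le\frac d2\log\Big(1+\frac{R^2}{d\Phi}\Big).$$
Put $\rho=R\sqrt r/d$. Then $R^2/(d\Phi)=\rho^2/\log(1+\rho)$, which lies between $\rho$ and $\rho(1+\rho)$. Hence
$$r\Phi\le d\log\Big(1+\frac{R^2}{d\Phi}\Big)\le2r\Phi.\tag{7}$$
Data processing gives $\nu(V)\log(1/\mu(V))\le D_{\rm KL}(\nu\|\mu)+\log2$. Since $r\le5T$,
$$\log\frac1{\mu(V)}\le2r\Phi+\log4\le10T\Phi+\log4<T\log\frac N2.\qquad∎$$

### A.5 Proof of Lemma 5.1

Constraints that use measured values are safe by accuracy. If the first check in Round 2 passes, every spanner point has $|f^*-g|\le6\Delta+1\le7\Delta$. Lemma 4.2 then shows that $f_{\hat\theta}$ is within $1$ of $f^*$ on all live points. A constraint imposed by the second check is therefore safe. If that check also passes, then $|f^*-g|\le7\Delta$ on all live points, and Lemma 4.2 proves part 1.

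Suppose that a prediction at $x$ is wrong and the observed label is not rare. Since $\sigma(a)\le e^a$, we have $\operatorname{sign}(g(x))z(x)\le B_0$. The constraint in Round 3 is therefore safe, which proves part 3.

Part 2 is immediate if the phase ends in Round 1. Otherwise let $W$ be the set $V$ after that round. By (2), no point of $S$ separates two elements of $W$. Each constraint that can subsequently end the phase forces $|f_\theta(x)-g(x)|>4\Delta$ at its point $x$. Lemma 4.3 gives part 2. ∎

### A.6 Proof of Theorem 1.6 for $r\ge3$

**Termination.** The committed part of Round 3 has the same law as the following process. Run $A$ sequentially, answer live queries from $h_{\hat\theta}$ and saturated queries from the oracle, and stop at the first wrong prediction. We use this description from now on.

At most $m$ labels are committed in total. The probability of committing a rare real label is therefore at most $me^{-B_0}=\eta/4$. Suppose that this does not happen and that all measurements are accurate. Then all of the at most $T(2N^2+1)$ constraints are safe. If no phase returned, Lemma 5.1 would give $\mu(V)\le N^{-T}$, contradicting Lemma 4.4. So, except with probability $\eta/2$, all measurements are accurate and the algorithm returns without aborting.

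**Distribution of the output.** Let $P$ be the process that follows the algorithm until an inaccurate measurement or an abort, and then completes $A$ with true labels. Its output differs from the algorithm's with probability at most $\eta/2$.

Let $P'$ be the same process with live queries answered from $h^*$. In $P'$, every committed answer has the correct conditional distribution, so the output has exactly the law of the output of $A$. The two processes differ only in the conditional laws of at most $m$ answers. By Lemma 5.1 and the chain rule, $D_{\rm KL}(P'\|P)\le\eta^2/2$. Pinsker's inequality bounds their total variation distance by $\eta/2$.

**Labels.** The algorithm uses at most $3T\le r$ rounds and $Jn+Tm$ labels. By the arithmetic–geometric mean inequality,
$$14\Delta\le14+98\Phi+\log(12TN^2),$$
so $e^{14\Delta}=O(Te^{118\Phi})$. The number of labels is therefore
$$O\big(T^2d^3\eta^{-2}\log(2Td/\eta)\,e^{C\Phi}\,m\big).$$
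Section 8 gives the running time. ∎

### A.7 Proof of Lemma 5.2

Since $\Phi_1\le2\Phi_2$, it suffices to treat $r=1$. Use Section 4.1 with $\Delta=\min\{R,d\}\le\Phi_1/\log2$.

If $R\le d$, let $X$ be a single cell. Otherwise choose a maximal $(\Delta/R)$-separated subset of $X$, and assign each point to its nearest center. There are at most $(1+2R/d)^d\le e^{2\Phi_1}$ cells. Within a cell, true logits differ by at most $2\Delta$.

In one batch, measure a representative and an unweighted spanner of each cell, with $J=(d+1)e^{2\Phi_1}$. On each cell, let $g$ be the constant equal to the value $\hat f$ at the representative. If all measurements are accurate, then $|f^*-g|\le3\Delta$ everywhere.

Now run $A$, using a separate interpolant $\hat\theta$ in each live cell and the predicted label in each saturated cell. Since $g$ is constant on cells, Lemma 4.2 applies to the unweighted spanners. Live answers thus contribute at most $\eta/2$ in total variation, as in Appendix A.6. Each saturated prediction is wrong with probability at most $e^{-B_0}$, which contributes $\eta/4$. Inaccurate measurements contribute another $\eta/4$. The label count $Jn$ satisfies the stated bound, and all steps take polynomial time. ∎

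## B PROOFS FOR THE LOWER BOUND

### B.1 Proof of Lemma 6.1

Consider an $r$-round learner with budget $K$. In an *ideal run*, answer each query $x$ in round $i$ with a label of mean $\phi_{i,x}(\omega_{\le i})$. Couple this with the real run by using the same seed and the same uniform random variable for each label.

The ideal batch in round $i$ depends only on $\omega_{<i}$ and on randomness independent of $(\omega,s)$. By (3) and a union bound over the ideal queries, the two runs differ with probability at most $2K/N$.

Given $\omega$, the ideal output is independent of $s$. It is within $100\varepsilon$ of at most one of $h_{\omega,0}$ and $h_{\omega,1}$. Hence $0.7\le1/2+2K/N$, so $K\ge N/10$. ∎

### B.2 Proof of Lemma 6.2

Put $\xi=1/(100Q^2)$. By (4), an open target $(t,a)$ has $\Pr[Y_t\ne a]\le\xi$. In particular, each position has at most one open target.

Fix $2\ell$ open targets. By Markov's inequality, with probability at least $1-4\xi$ the codeword $Y$ disagrees with at most $\ell/2$ of them. Two codewords with this property agree in at least $\ell$ positions, so they are equal. This gives $y$. Every open target $(t,a)$ has $a=y_t$, because $\xi+4\xi<1$. ∎

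### B.3 Proof of Lemma 6.3

**Following the chain.** For $t=1,\dots,\ell$, the learner uses its previous symbol $\hat y_{t-1}$ to estimate
$$v_j=\Gamma_{t-1,\hat y_{t-1}}(\theta)+\mathbb EY_{t,j},\qquad0\le j\le b.$$
It performs binary search over the offset $o$, estimating each probability $\sigma(v_j+o)$ to within $0.01$. If $v_j\in[-16uQ^2,Q]$, it finds adjacent offsets whose estimates straddle $1/2$. At these offsets $|v_j+o|\le1.05$, and inverting $\sigma$ gives $v_j$ to within $0.1$.

The learner rounds its estimates of $v_j-v_0$ to obtain $\hat y_t$, choosing an arbitrary symbol if the procedure fails. It extends the $\ell$ symbols to a codeword $\hat y$. Finally, it estimates the label probability of each target $(t,\hat y_t)$ to within $\gamma$, and predicts zero on all other targets.

There are $O(D)$ probability estimates. With $O(\log D)$ labels each, all have the stated accuracy with probability at least $0.995$. We assume this event.

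**The error.** Suppose that at least $2\ell$ targets are open, and let $y$ be given by Lemma 6.2. By (4), $\Gamma_{t,y_t}(\theta)\ge-16uQ^2$ for every $t$. Also $|\mathbb EY_{t,j}-y_{t,j}|\le1/50$. Induction on $t$ gives $\hat y=y$, so every open target is estimated.

Thus, in all cases, fewer than $2\ell$ open targets are missed. Each target that is not open has label probability at most $e^{1-u}\le\gamma/q$. The squared error is at most
$$\frac{\gamma^2}{q}+\frac{2\ell}{kq}+\frac{\gamma^2}{q^2}\le\frac{3\gamma^2}{q}.$$
Returning a nearest hypothesis in the class at most doubles the error, giving $2\sqrt3\gamma/\sqrt q<0.9\varepsilon$.

If $Q=2$, there are only $O(b)$ offsets. Querying all of them at once reads each symbol in one round, and the targets take one more round. ∎

### B.4 Proof of Lemma 6.4

We first record a telescoping fact. Let $F$ be a monotone function with values in $[0,1]$. Let $v$ be uniform on an interval of integers that is divided into $N$ equal consecutive pieces, and let $v^-$ be the left endpoint of the piece containing $v$. The variations of $F$ on the pieces sum to at most $1$, so
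$$\mathbb E|F(v)-F(v^-)|\le1/N.\tag{8}$$

Choose a uniform codeword $y$ and a uniform bit $s$. Let $\omega$ list the symbols $y_1,\dots,y_\ell$. If $p>1$, write each symbol as $p$ digits in base $N$, most significant first. The $k$ targets $(t,y_t)$ have logit $s$, so
$$\|h_{\omega,0}-h_{\omega,1}\|\ge\frac{\sigma(1)-\sigma(0)}{\sqrt q}>200\varepsilon.$$

Fix $i\le r$, let $y_t$ be the symbol containing digit $i$, and condition on $\omega_{<i}$. Every $y_{t'}$ with $t'\ge t$ takes each value with probability at most $1/N$. This is clear for $t'=t$. If $t'>t$ and $t<\ell$, then $y_{t'}$ is uniform given $y_1,\dots,y_t$. If $t'>t=\ell$, it is a bijective function of $y_\ell$ given the earlier symbols.

We now verify (3) for each point.

- Suppose its gate is on a position $t'\ge t$, as is the case for every target. Unless the gate names $y_{t'}$, (4) bounds the logit by $-100uQ^2+Q+20uQ^2\le-u$. Taking $\phi=0$ gives an expected difference of at most $1/N+e^{-u}\le2/N$.
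- Otherwise the point is a probe whose gate is determined by $\omega_{<i}$, and it reads a position at most $t$. If it reads an earlier position, or if $p=1$, its label probability is a function of $\omega_{\le i}$. In the remaining case its label probability is monotone in $y_t$, and (8) applies.

Lemma 6.1 finishes the proof. ∎

### B.5 Proof of Theorem 1.7

The Gilbert–Varshamov bound gives a subset of $\{0,\dots,Q-1\}^b$ with Hamming distance at least $b/4$ and size at least $Q^{(1-H_Q(1/4))b}$. The $Q$-ary entropy satisfies $H_Q(1/4)<5/6$ for all $Q\ge2$, so this size is at least $Q^{b/6}$.

Also, $1+R\sqrt r/d\le2R\max\{1,\sqrt{r/d}\}$ implies
$$\Phi_r\le\frac dr\log(2R)+\frac12.\tag{9}$$
We take the constant in the hypothesis $\Phi\ge C\log L$ large in terms of $C_1$.

**Case 1: $r\le d/C_1$.** Take $\ell=r$ and $p=1$, and put $\rho=R\sqrt r/d$.

- If $\rho\ge32$, take $b=\lfloor d/(C_1r)\rfloor$ and $Q=\lfloor\rho^{1/5}\rfloor$.
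- If $\rho<32$, take $b=\lfloor R/(32C_1\sqrt r)\rfloor$ and $Q=2$. Here $b\ge1$ because $R/\sqrt r\ge\Phi$.

In both cases, (5) gives dimension at most $d$ and norm bound less than $R$. Moreover, $b\log Q=\Omega(\Phi)$. Let $N=q$ be the largest power of two not exceeding $Q^{b/6}$. Then $\log N=\Omega(\Phi)$, and in particular $q\ge d\ge\ell+k$. Lemmas 6.3 and 6.4 give the result, since $D=O(L)$ and $\log q=O(L)$.

In the remaining cases $d/r<C_1$. Inequality (9) then gives $\Phi\le2(d/r)\log R$, and hence $R\ge L^4$.

**Case 2: $r>d/C_1$ and $d\ge C_1$.** Take $b=1$, $\ell=\lfloor d/C_1\rfloor$ and $p=\lceil r/\ell\rceil=O(r/d)$. Let $N$ be the largest power of two not exceeding $R^{1/(10p)}$, and set $Q=q=N^p$.

The norm bound is less than $C_1\sqrt\ell\sqrt R\le d\sqrt R\le R$. Again $\log N=\Omega(\Phi)$ and $q\ge\ell+k$. Lemmas 6.3 and 6.4 apply as before.

**Case 3: $2\le d<C_1$.** Use Example 1.4 with $N=\lfloor R^{1/(4r)}\rfloor$, $n=2N^r$ and $\varepsilon=10^{-3}/\sqrt n$. Its norm bound is at most $10\sqrt R<R$. Unused coordinates can range over a small cube. The example gives the bound on $m^*$.

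For the lower bound, take $a=1$ and $t=2y+1+s$, where $y$ has $r$ uniform digits in base $N$. The hypotheses for $s=0$ and $s=1$ are more than $200\varepsilon$ apart. Every label probability is monotone in $t$, so (8) gives (3). Lemma 6.1 yields $m_r^*(100\varepsilon,0.3)\ge N/10\ge e^{c\Phi}$. ∎

### B.6 Proof of Theorem 9.1

Write $\theta=(\theta_0,\theta_1,\dots,\theta_r,s)$, with $\theta_0,s\in\mathbb R$ and blocks $\theta_t\in\mathbb R^b$ for $1\le t\le r$. Before rescaling, let $\Theta$ be the ball of radius $\sqrt d$. The *hard parameters* have $\theta_0=1$, $\theta_t=\omega_t\in\{0,1\}^b$ and $s\in\{0,1\}$. Put $N=2^b$, and let $\mathcal D_X$ be concentrated on one target with logit $s/N$.

We describe a deterministic sequential learner. The pool consists of the target and the finitely many points that this learner can query.

**The learner.** A *key* is a linear form $\kappa$. To *read* a coordinate $\theta^{(i)}$ with this key, estimate the logits $\kappa(\theta)$ and $\kappa(\theta)+\theta^{(i)}/\sqrt d$, clip the estimates to $[-2,2]$, and multiply their difference by $\sqrt d$. If $|\kappa(\theta)|\le1$, then $O(d\alpha^{-2}\log d)$ labels give accuracy $\alpha$ with failure probability at most $0.01/d$.

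Start with $\kappa_1=0$ and read $\theta_0$, perturbing the estimate if necessary so that $\hat\theta_0\ne0$. At step $t\le r$, read block $t$ with $\kappa_t$ and put $v=\hat\theta_t/\hat\theta_0$. There are two cases.

*(i) Some $a\in\{0,1\}^b$ has $\|v-a\|_\infty\le1/(2b)$.* Let
$$F(\theta)=\sum_j\big[a_j(\theta_0-\theta_{t,j})+(1-a_j)\theta_{t,j}\big],\qquad o=F(\hat\theta)/\hat\theta_0\in[-\tfrac12,\tfrac12].$$
Continue with $\kappa_{t+1}=50b(b+1)(o\theta_0-F)$. We say that this key *guesses* $\omega_t=a$. On hard parameters, $F$ is the Hamming distance from $\omega_t$ to $a$. Thus the key has a single known value if its guess is right, and is at most $-25b(b+1)$ otherwise. If $t=r$, read $s$ with $\kappa_{r+1}$ and stop.

*(ii) Some $v_j$ is more than $1/(2b)$ from both $0$ and $1$.* Let
$$E(\theta)=12b(b+1)\,\frac{\theta_{t,j}-v_j\theta_0}{1+|v_j|}.$$
On hard parameters, $E$ takes two values, each of magnitude between $2(b+1)$ and $12b(b+1)$.

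Consider the hard parameters for which the guess of $\kappa_t$ is right, or all hard parameters if $t=1$. For each value of $E$, at most one $k\in\{0,1,2\}$ gives $|\kappa_t+kE|<b+1$. Choose a $k$ that does so for neither value. Read $s$ with $\kappa_t+kE$ and stop. If the guess of $\kappa_t$ is wrong, this key is at most $-(b+1)$. It therefore has magnitude at least $b+1$ on every hard parameter.

Every key vanishes at the current estimate $\hat\theta$, and its coefficients have $\ell_1$-norm $O(b^3)$. Taking $\alpha=c/b^3$ ensures inductively that $|\kappa(\theta)|\le1$ for every key used. The learner thus estimates $s$ to within $10^{-3}$ using $O(d^2b^6\log d)$ labels. It returns the nearest parameter in $\Theta$ on the last coordinate axis, which has error at most $\varepsilon$. The norm bound is $O(b^3\sqrt d)=O(b^4\sqrt r)$.

**The lower bound.** Choose a uniform hard parameter. The two values of $s$ give hypotheses at distance $\sigma(1/N)-\sigma(0)>200\varepsilon$. We check (3) in round $i$.

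For the target, take $\phi=1/2$. If a point's key guesses a block with index at least $i$, its logit is at most $-b$ except with probability $1/N$, so take $\phi=0$.

For every other point, the key's value is determined by $\omega_{\le i}$. If the point does not involve $s$, its label probability is also determined by $\omega_{\le i}$. If it does, it comes from case (ii). Its label probability is then within $e^{-b}\le1/N$ of the bit determined by the sign of the key. Lemma 6.1 applies. ∎

## C PROOFS OF THE FINAL BOUNDS

### C.1 Proof of Theorem 1.5

For the upper bound, apply Theorem 1.6 to an optimal sequential learner, with $\eta=1/4$ and $\min\{r,\lceil L\rceil\}$ rounds. By (9), $\Phi_{\lceil L\rceil}\le1$. The overhead is therefore at most $L^Ce^{C\Phi_r}$.

If $\Phi\ge C\log L$, Theorem 1.7 gives the lower bound. Otherwise it suffices to show that $G_r\ge c$ and to enlarge the exponent of $L$. Take a pool consisting of one unit vector, let $\Theta$ be the unit ball, and set $\varepsilon=10^{-3}$. Constantly many labels suffice on this instance, and at least one is necessary. ∎

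### C.2 Proof of Corollary 1.8

Let $\Psi(v)=(d/v)\log(1+R^2/(dv))$. This function is strictly decreasing, and changing $v$ by a constant factor changes $\Psi(v)$ by at most a constant factor. Inequality (7), which holds for all $r\ge1$, gives $r\le\Psi(\Phi_r)\le2r$.

Let $K$ be at least a sufficiently large power of $L$. By Theorem 1.5, $G_r\le K$ holds if $\Phi_r\le c\log K$, and only if $\Phi_r\le C\log K$. The first condition follows from $r\ge\Psi(c\log K)$. The second implies $2r\ge\Psi(C\log K)$. Hence the least such $r$ is $\Theta(1+\Psi(\log K))$. ∎

### C.3 Proof of Corollary 1.9

Use Section 6.1 with $\ell=r$, $Q=2$, $b=6\log_2N$ and $q=N$. The alphabet exists by the Gilbert–Varshamov bound, and (5) gives the bounds on $d$ and $R$. Lemma 6.3 gives an $(r+1)$-round learner using $O(r\log^3N)$ labels. Lemma 6.4 with $p=1$ shows that $r$ rounds require at least $N/10=\Omega(1/\varepsilon^2)$ labels. ∎
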